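\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\LTLf}{LTL$_f$}
\DeclareMathOperator{\Reach}{Reach}

\begin{document}

\title[A Short Soundness Proof for Data-Driven Abstractions]{A Short Soundness Proof for Data-Driven Abstractions of Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the soundness theorem of Gracia, Laurenti, Mazo, Abate and Lahijanian for uncertain Markov decision process (UMDP) abstractions learned from data. The systems have known measurable dynamics, finitely many inputs, and an i.i.d.\ disturbance that is known only through samples. We show that any failure of the abstraction forces an unlikely binomial outcome at one of finitely many states that do not depend on the samples. This removes the random-set theory, the Lipschitz assumption and the separate support estimate from the original proof. The confidence level is unchanged and, as in the original, the number of learned intervals is checked against a bound fixed before sampling. We also give direct proofs of the resulting temporal logic guarantee and of the correctness of the two-layer synthesis algorithm.
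\end{abstract}

\maketitle

\section{Introduction}

A controller designed on a finite abstraction can be trusted only if the abstraction contains the true transition probabilities. When the noise is known through samples alone, finitely many observations must certify this at uncountably many states. Gracia, Laurenti, Mazo, Abate and Lahijanian \cite{source} obtain such a certificate for a UMDP with two layers of interval constraints. This \emph{soundness theorem} \cite[Theorem 4.6]{source} is the basis of their guarantees for linear temporal logic over finite traces (\LTLf). Its proof first bounds each transition probability by the probabilities that a random reachable set lies in, or meets, a region. It then shows that these events are measurable, using a Lipschitz assumption, the Fell topology and the theory of random closed sets. Finally, it combines Hoeffding's inequality with a separate estimate of the support of the noise.

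Our proof assigns no probability to a reachable set. Each constraint of the abstraction has a \emph{witness}: a single state at which the samples must be unrepresentative if the constraint fails anywhere. Witnesses depend on the unknown distribution but not on the samples, and they are never computed. They exist because the samples enter only through integer counts and through a finite nested family of sets. At a witness, all that remains is a binomial random variable. We keep Hoeffding's inequality and a union bound, which supply the constants in the statement.

The contributions are threefold: (i) a self-contained proof of the soundness theorem that needs only measurable dynamics and also covers the data-dependent choice of intervals, given a bound on their number fixed in advance (Theorem~\ref{thm:sound}); (ii) the same guarantee for sharper intervals (Corollary~\ref{cor:sharp}); and (iii) direct proofs of the other two theorems of \cite{source}, on memoryless strategies of the product UMDP and on the greedy algorithm (Theorems~\ref{thm:synth} and~\ref{thm:alg}). No result of \cite{source} is used. Its statements are numbered as in the arXiv version.

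\subsection*{Related Work}
The reachable-set bounds in \cite{source} come from \cite{badings}. Later constructions use Clopper--Pearson intervals \cite{nazeri,darsy} or richer families of clusters \cite{beyond}, and they also argue through reachable sets or their enclosures. The tool in \cite{darsy} handles the data-dependent choice of intervals with a second, independent batch of samples. Closest to our argument is \cite{ismdp}, which treats a different abstraction. It applies Hoeffding's inequality at a representative point of each cell and extends the bound to the cell by Lipschitz continuity in the state. Our witnesses need no such extension.

The underlying ideas are classical. Bounding a minimum of parameters without a multiplicity correction is the intersection--union principle \cite{berger}, and Proposition~\ref{prop:mass} is a finite version of Wilks' tolerance-limit argument \cite{wilks}. Comparing abstract and concrete value functions is standard; see, e.g., \cite{haesaert}. Our analysis of the algorithm, which extends that of \cite{givan}, follows the tight-set argument for Edmonds' greedy method \cite{edmonds}.

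\section{Problem Formulation}

We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k,w_k),
\end{equation}
where $f$ is known, $x_k\in\R^n$, and $u_k$ lies in a finite set $U$. The disturbances $w_k$ are i.i.d.\ with an unknown law $P_W$ on a Borel set $W\subseteq\R^d$.

\begin{assumption}\label{ass:meas}
Each map $f(x,u,\cdot)$ is Borel, and the kernel
$T(B\mid x,u):=P_W(\{w: f(x,u,w)\in B\})$ is Borel in $x$ for every input $u$ and Borel set $B$.
\end{assumption}

This is the condition, implicit in \cite{source}, under which trajectories have probabilities. Section~\ref{sec:abs} uses only its first half.

\begin{assumption}\label{ass:samples}
We observe $N\ge1$ independent samples $\hat w^{(1)},\dots,\hat w^{(N)}$ of $P_W$.
\end{assumption}

A statement holds \emph{with confidence $1-\alpha$} if it is true for all samples outside a Borel subset of $W^N$ of $P_W^N$-measure at most $\alpha$.

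Fix a Borel safe set $X$ and a finite partition $\{r_s\}_{s\in S}$ of $\R^n$ into nonempty Borel cells, one of which is $r_\bot=\R^n\setminus X$. Let $J(x)$ be the index of the cell containing $x$, and put $r_D:=\bigcup_{s\in D}r_s$ for $D\subseteq S$. Each cell carries a set $L(s)$ of atomic propositions, and $\mathfrak p_{\rm unsafe}$ holds exactly on $r_\bot$. The specification is an \LTLf\ formula $\varphi=\varphi'\wedge\Box\neg\mathfrak p_{\rm unsafe}$. A trajectory satisfies $\varphi$ if some finite prefix of its sequence of labels does.

\begin{problem}\label{prob}
From the samples, find a strategy for System~\eqref{eq:sys} and lower bounds on its probability of satisfying $\varphi$ that hold, with confidence $1-\alpha$, at all initial states in $X$ simultaneously.
\end{problem}

\subsection*{Overview of the approach}
We keep the solution of \cite{source} and replace its analysis. Section~\ref{sec:abs} proves that the abstraction is sound and contains all of the statistics. Section~\ref{sec:synth} deduces the guarantee in Problem~\ref{prob} from soundness and verifies the algorithm.

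\section{Preliminaries on Uncertain Markov Decision Processes}

\begin{definition}[UMDP]
A UMDP consists of finite sets $S$ of states and $A$ of actions and, for each pair $(s,a)$, a nonempty set $\Gamma_{s,a}$ of probability distributions on $S$.
\end{definition}

A \emph{strategy} $\sigma$ chooses an action from the path so far. It is \emph{memoryless} if it reads only the current state. An \emph{adversary} $\xi$ chooses the distribution of the next state from $\Gamma_{s,a}$, as a function of $s$, $a$ and time. Together they define a law $\Pr_s^{\sigma,\xi}$ on the paths from $s$. We write $\gamma(D):=\sum_{s\in D}\gamma(s)$.

\section{Data-driven UMDP Abstraction}\label{sec:abs}

Let $A:=U$, and let $Q$ be a partition of $S$ into \emph{clusters}. Like the cells, the clusters and the parameters $\beta,\beta_c,\epsilon_c\in(0,1)$ are fixed before sampling. As in \cite{source}, we take
\begin{equation}\label{eq:param}
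\epsilon:=\sqrt{\frac{\log(2/\beta)}{2N}},\qquad
N\ge\frac{\log(1/\beta_c)}{\log(1/(1-\epsilon_c))}.
\end{equation}
The true and empirical distributions of the next cell are
\[
\gamma_{x,a}(D):=T(r_D\mid x,a),\qquad
\hat\gamma_{x,a}(D):=\tfrac1N\big|\{i: f(x,a,\hat w^{(i)})\in r_D\}\big|.
\]
For fixed $(x,a,D)$, the count $N\hat\gamma_{x,a}(D)$ is binomial with parameters $N$ and $\gamma_{x,a}(D)$. The only concentration result we use is Hoeffding's inequality \cite{hoeffding}: if $Y$ is binomial with parameters $N$ and $p$, then $Y>N(p+\epsilon)$ has probability at most $e^{-2N\epsilon^2}=\beta/2$.

\subsection{Transition Probability Bounds from Witnesses}

\begin{proposition}\label{prop:interval}
Fix $s\in S$, $a\in A$ and $D\subseteq S$. With confidence $1-\beta$, every $x\in r_s$ satisfies
\[
\min_{x'\in r_s}\hat\gamma_{x',a}(D)-\epsilon\;\le\;\gamma_{x,a}(D)\;\le\;\max_{x'\in r_s}\hat\gamma_{x',a}(D)+\epsilon .
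\]
\end{proposition}

\begin{proof}
The nonnegative integer $g(x):=\lfloor N(\gamma_{x,a}(D)+\epsilon)\rfloor$ attains its minimum over $r_s$ at some $x^*$, which does not depend on the samples. If the left inequality fails at some $x\in r_s$, then
\[
N\hat\gamma_{x^*,a}(D)>g(x)\ge g(x^*).
\]
Being an integer, $N\hat\gamma_{x^*,a}(D)$ then exceeds $N(\gamma_{x^*,a}(D)+\epsilon)$. This event has probability at most $\beta/2$. The right inequality is the left one for $S\setminus D$.
\end{proof}

The abstraction learns intervals only for the clusters that can be reached with noise of the observed size. For $\rho\in[0,\infty]$, $s\ne\bot$ and $a\in A$, let $Q_\rho(s,a)$ consist of the clusters that contain $J(f(x,a,w))$ for some $x\in r_s$ and some $w\in W$ with $\|w\|\le\rho$. Let $C_\rho(s,a)\subseteq S$ be their union. Let $K_\rho$ be the set of triples $(s,a,D)$ in which $D$ is a cluster in $Q_\rho(s,a)$ or a singleton in $C_\rho(s,a)$. Then
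\[
|K_\rho|\le\nu_\rho:=\sum_{s\ne\bot,\ a\in A}\big(|C_\rho(s,a)|+|Q_\rho(s,a)|\big).
\]
The sets $K_\rho$ increase with $\rho$ inside a finite set, so \emph{every nonempty family of them has a largest member}.

The learned radius is $\hat c:=\max_i\|\hat w^{(i)}\|$; any larger value works as well. This is the usual choice for the sample size in \eqref{eq:param}, and it is left implicit in \cite[Proposition 4.4]{source}.

\begin{proposition}\label{prop:mass}
With confidence $1-\beta_c$, we have $\gamma_{x,a}(C_{\hat c}(s,a))\ge1-\epsilon_c$ for all $s\neq\bot$, $a\in A$ and $x\in r_s$.
\end{proposition}

\begin{proof}
Call $\rho$ \emph{bad} if $\gamma_{x,a}(C_\rho(s,a))<1-\epsilon_c$ for some such $(s,a,x)$. We may assume that a bad radius exists. Fix one for which $K_\rho$ is largest, and a triple $(s,a,x)$ showing that it is bad. These choices do not depend on the samples. If $\hat c$ is bad, then $K_{\hat c}\subseteq K_\rho$, so $C_{\hat c}(s,a)\subseteq C_\rho(s,a)$. Hence all $N$ points $f(x,a,\hat w^{(i)})$ fall in cells of $C_\rho(s,a)$. This event has probability at most $(1-\epsilon_c)^N\le\beta_c$.
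\end{proof}

We now recall the abstraction. With $\Reach(s,a,w):=\{f(x,a,w):x\in r_s\}$, its interval endpoints are
\begin{align*}
\lo P(s,a,D)&:=\tfrac1N\big|\{i:\Reach(s,a,\hat w^{(i)})\subseteq r_D\}\big|-\epsilon,\\
\up P(s,a,D)&:=\tfrac1N\big|\{i:\Reach(s,a,\hat w^{(i)})\cap r_D\ne\emptyset\}\big|+\epsilon .
\end{align*}
Since $f(x,a,w)\in\Reach(s,a,w)$ for $x\in r_s$, every set of samples satisfies
\begin{equation}\label{eq:count}
\lo P(s,a,D)+\epsilon\le\hat\gamma_{x,a}(D)\le\up P(s,a,D)-\epsilon\qquad\text{for all }x\in r_s .
\end{equation}

\begin{definition}[UMDP abstraction {\cite[Definition 4.5]{source}}]\label{def:abs}
The UMDP $\M$ has states $S$ and actions $A$, and $\bot$ is absorbing. For $s\ne\bot$, the set $\Gamma_{s,a}$ consists of the distributions $\gamma$ on $S$ such that
\begin{gather}
\lo P(s,a,D)\le\gamma(D)\le\up P(s,a,D)\quad\text{whenever }(s,a,D)\in K_{\hat c},\label{eq:int}\\
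\gamma(C_{\hat c}(s,a))\ge1-\epsilon_c.\label{eq:mass}
\end{gather}
We call $\M$ \emph{sound} if $\gamma_{x,a}\in\Gamma_{s,a}$ for all $s\ne\bot$, $a\in A$ and $x\in r_s$.
\end{definition}

Each $\Gamma_{s,a}$ is compact. It is nonempty because it contains $\hat\gamma_{x,a}$ for every $x\in r_s$, an observation also made in \cite{darsy}.

The confidence in \cite[Theorem 4.6]{source} is $1-\beta_c-\nu_{\hat c}\beta$. Since $\nu_{\hat c}$ may be random, the discussion after that theorem prescribes fixing a bound on it in advance and checking the bound afterwards. The following statement covers both the deterministic case and this procedure.

\begin{theorem}[Soundness]\label{thm:sound}
Under Assumptions~\ref{ass:meas} and~\ref{ass:samples} and \eqref{eq:param}, fix $m\ge0$ and put $\alpha:=\beta_c+m\beta$. With confidence $1-\alpha$, the UMDP $\M$ is sound whenever $\nu_{\hat c}\le m$. In particular, if $\nu_{\hat c}$ is deterministic, then $\M$ is sound with confidence $1-\beta_c-\nu_{\hat c}\beta$.
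\end{theorem}

\begin{proof}
Let $K^*$ be the largest $K_\rho$ with $\nu_\rho\le m$; if there is none, there is nothing to prove. This set has at most $m$ elements and does not depend on the samples. By the union bound, with confidence $1-\alpha$ the conclusion of Proposition~\ref{prop:mass} holds together with that of Proposition~\ref{prop:interval} for every triple in $K^*$. The former is \eqref{eq:mass} for every $\gamma_{x,a}$. If $\nu_{\hat c}\le m$, then $K_{\hat c}\subseteq K^*$, so the latter and \eqref{eq:count} give \eqref{eq:int}.
\end{proof}

Checking the number of intervals would not alone justify a union bound, because the samples also decide which intervals are used. The nesting of the sets $K_\rho$ is what justifies it.

\begin{corollary}\label{cor:sharp}
Theorem~\ref{thm:sound} holds for any endpoints that satisfy \eqref{eq:count}, including
\[
\lo P(s,a,D)=\min_{x\in r_s}\hat\gamma_{x,a}(D)-\epsilon,\qquad
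\up P(s,a,D)=\max_{x\in r_s}\hat\gamma_{x,a}(D)+\epsilon .
\]
\end{corollary}

\begin{proof}
No other property of the endpoints was used.
\end{proof}

\begin{remark}
The corollary also covers endpoints computed from overapproximated reachable sets or from clustered samples \cite[Remark 4.3]{source}. If $W$ is known, one may take $\hat c=\infty$. Then \eqref{eq:mass} always holds with $\epsilon_c=0$, and the term $\beta_c$ can be dropped.
\end{remark}

\section{Strategy Synthesis}\label{sec:synth}

Let $(Z,2^{AP},\delta,z_0,Z_F)$ be a deterministic finite automaton that accepts exactly the finite traces satisfying $\varphi$ \cite{ltlf}. Abbreviate $z\cdot s:=\delta(z,L(s))$. The \emph{product UMDP} has states $(s,z)\in S\times Z$. Under action $a$, the adversary picks $\gamma\in\Gamma_{s,a}$, and the next state is $(s',z\cdot s')$ with probability $\gamma(s')$. A point $x\in X$ corresponds to the initial state $y(x):=(J(x),z_0\cdot J(x))$.

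The target is $F:=(S\setminus\{\bot\})\times Z_F$. From $y(x)$ this is equivalent to the target $S\times Z_F$ of \cite{source}, because no accepted trace contains $\mathfrak p_{\rm unsafe}$. Put
\[
\lo p_\sigma(y):=\inf_\xi{\Pr}_y^{\sigma,\xi}[\text{reach }F],\qquad \lo p(y):=\sup_\sigma\lo p_\sigma(y),
\]
and call $\sigma$ \emph{optimal} if $\lo p_\sigma=\lo p$. Robust dynamic programming starts from $\lo p^0=\mathbf 1_F$, keeps the value $1$ on $F$, and elsewhere sets
\begin{equation}\label{eq:rdp}
\lo p^{k+1}(s,z)=\max_{a\in A}\ \min_{\gamma\in\Gamma_{s,a}}\ \sum_{s'}\gamma(s')\,\lo p^k(s',z\cdot s').
\end{equation}
By induction on $k$, playing the maximizing actions of the first $k$ iterations in reverse order reaches $F$ with probability at least $\lo p^k$ against every adversary. Thus $\lo p^k\le\lo p$.

A memoryless strategy $\sigma$ of the product is \emph{refined} to System~\eqref{eq:sys} by running the automaton on the observed labels and applying the input $\sigma(J(x),z)$ at state $x$ with memory $z$. Write $P_x^\sigma[\varphi]$ for the resulting probability of satisfying $\varphi$ from $x$.

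\begin{theorem}[Strategy synthesis; cf.\ {\cite[Theorem 5.4]{source}}]\label{thm:synth}
If $\M$ is sound, then
\[
P_x^\sigma[\varphi]\ge\lo p_\sigma(y(x))\qquad\text{for every memoryless $\sigma$ and every $x\in X$.}
\]
In the setting of Theorem~\ref{thm:sound}, this therefore holds with confidence $1-\alpha$ whenever $\nu_{\hat c}\le m$. If $\sigma$ is optimal, the right side is $\lo p(y(x))$, which is at least every iterate $\lo p^k(y(x))$ and hence at least their limit.
\end{theorem}

\begin{proof}
Let $h(x,z)$ be the probability that the closed loop, started at $x$ with memory $z$, reaches a memory in $Z_F$ while staying in $X$. Take its worst value on each cell,
\[
v(s,z):=\inf_{x\in r_s}h(x,z).
\]
Then $v\ge0$, $v=1$ on $F$, and $v(\bot,\cdot)=0$. Let $(s,z)\notin F$ with $s\ne\bot$, and let $a:=\sigma(s,z)$. For $x\in r_s$, conditioning on the first step and using soundness gives
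\begin{equation}\label{eq:super}
h(x,z)\ge\sum_{s'}\gamma_{x,a}(s')\,v(s',z\cdot s')\ge\min_{\gamma\in\Gamma_{s,a}}\sum_{s'}\gamma(s')\,v(s',z\cdot s').
\end{equation}
Let $\xi$ always choose a fixed minimizer at $(s,z)$, and let $\Pi$ be the transition matrix of the finite chain defined by $\sigma$ and $\xi$. Taking the infimum over $x$ in \eqref{eq:super} gives $v\ge\Pi v$ outside $F$; at $s=\bot$ both sides vanish. By induction on $k$, the function $v$ dominates the probability that this chain reaches $F$ within $k$ steps. Letting $k\to\infty$ gives $v\ge\lo p_\sigma$. Finally, $P_x^\sigma[\varphi]\ge h(x,z_0\cdot J(x))\ge v(y(x))$.
\end{proof}

This solves Problem~\ref{prob}, with the trivial bound $0$ reported if $\nu_{\hat c}>m$.

\subsection{The Two-Layer Algorithm}

For computation, \cite[Lemma 5.6]{source} replaces \eqref{eq:mass} by interval constraints. The new set $\widetilde\Gamma_{s,a}$ consists of the distributions on $V:=C_{\hat c}(s,a)\cup\{\bot\}$ that satisfy \eqref{eq:int}, with the upper bound raised by $\epsilon_c$ when $\bot\in D$. If $\bot\notin C_{\hat c}(s,a)$, it is treated as an extra cluster with bounds $[0,\epsilon_c]$. This set again contains $\hat\gamma_{x,a}$ for $x\in r_s$.

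If $\M$ is sound, the conclusion of Theorem~\ref{thm:synth} also holds for the product built from $\widetilde\Gamma$. Indeed, moving to $\bot$ the mass that $\gamma_{x,a}$ puts outside $C_{\hat c}(s,a)$ gives a member of $\widetilde\Gamma_{s,a}$. It does not increase the middle sum in \eqref{eq:super}, since $v\ge0=v(\bot,\cdot)$.

The inner problem of \eqref{eq:rdp} now has the following form. Number the states $V=\{1,\dots,t\}$ so that their values satisfy $v_1\le\dots\le v_t$. The clusters $q$ partition $V$, and we minimize $\sum_iv_i\gamma_i$ subject to
\begin{equation}\label{eq:lp}
\lo b_i\le\gamma_i\le\up b_i,\qquad \lo b_q\le\gamma(q)\le\up b_q,\qquad\gamma(V)=1 .
\end{equation}
Negative lower bounds are replaced by $0$, which does not change the admissible distributions. The algorithm of \cite{source} starts from $\gamma_i=\lo b_i$ and makes two passes.
\begin{enumerate}
\item For each cluster $q$ and each $i\in q$ in increasing order: if $\gamma(q)<\lo b_q$, add $\min\{\up b_i-\gamma_i,\ \lo b_q-\gamma(q)\}$ to $\gamma_i$.
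\item For $i=1,\dots,t$, with $q$ the cluster of $i$: add $\min\{\up b_i-\gamma_i,\ \up b_q-\gamma(q),\ 1-\gamma(V)\}$ to $\gamma_i$.
\end{enumerate}

\begin{theorem}[Correctness; cf.\ {\cite[Theorem 5.7]{source}}]\label{thm:alg}
If \eqref{eq:lp} is feasible, as it is for $\widetilde\Gamma_{s,a}$, the algorithm returns a minimizer in $O(t\log t)$ operations.
\end{theorem}

\begin{proof}
Fix any feasible $\eta$, and let $I_j:=\{1,\dots,j\}$. After the first pass,
\begin{equation}\label{eq:tail}
\gamma(q\setminus I_j)\le\eta(q\setminus I_j)\qquad\text{for all $q$ and }0\le j\le t .
\end{equation}
This is clear if no state of $q\setminus I_j$ was raised. Otherwise $\gamma(q)\le\lo b_q\le\eta(q)$ and $\gamma_i=\up b_i\ge\eta_i$ on $q\cap I_j$, and we subtract.

The case $j=0$ shows that $\gamma(q)\le\up b_q$ and $\gamma(V)\le1$. The first pass also reaches each $\lo b_q$, since $\sum_{i\in q}\up b_i\ge\eta(q)\ge\lo b_q$. So all state and cluster bounds hold, and the second pass preserves them and $\gamma(V)\le1$.

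Now consider $\gamma$ just after step $j$ of the second pass. This pass has changed only states of $I_j$, so \eqref{eq:tail} still holds for this $j$. We claim that
\begin{equation}\label{eq:prefix}
\gamma(I_j)\ge\eta(I_j).
\end{equation}
If $\gamma(V)=1$, sum \eqref{eq:tail} over $q$ and subtract from $1$. Otherwise each step $i\le j$ filled the state $i$ or its cluster. So each cluster has either $\gamma(q)=\up b_q\ge\eta(q)$, or $\gamma_i=\up b_i\ge\eta_i$ throughout $q\cap I_j$. In both cases $\gamma(q\cap I_j)\ge\eta(q\cap I_j)$, by \eqref{eq:tail} in the first. Summing over $q$ proves the claim.

Later steps leave $\gamma(I_j)$ unchanged, so the output satisfies \eqref{eq:prefix} for all $j$. The case $j=t$ gives $\gamma(V)=1$, so $\gamma$ is feasible. Summation by parts gives
\[
\sum_iv_i(\eta_i-\gamma_i)=\sum_{j<t}(v_{j+1}-v_j)\big(\gamma(I_j)-\eta(I_j)\big)\ge0 .
\]
After one sort, splitting the list into clusters takes $O(t)$ operations, as does each pass with running totals.
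\end{proof}

\section{Case Study}

One example shows that the witness argument reaches further than the reachable-set argument. Take $f(x,a,w)=x+w$, with $w$ uniform on $[0,2]$, and cells $r_s=[0,1)$ and $r_{s'}=[1,2)$. Then $\gamma_{x,a}(s')=1/2$ for every $x\in r_s$. The reachable set $[w,w+1)$ lies in $r_{s'}$ only when $w=1$, so the original lower endpoint is $-\epsilon$ almost surely, for every $N$. For fixed $\beta$, the lower endpoint in Corollary~\ref{cor:sharp} tends almost surely to $1/2$ as $N\to\infty$, by the Glivenko--Cantelli theorem. For general dynamics, this sharper endpoint may be harder to compute.

\section{Conclusion}

Soundness of the two-layer abstraction reduces to binomial estimates at finitely many fixed states. The same proof applies to any endpoints that enclose the empirical frequencies on a cell with margin $\epsilon$. Computing the sharpest such endpoints efficiently for nonlinear dynamics is a natural next step.

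\end{document}
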